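\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\Tsum}{T_{\mathrm{sum}}}
\newcommand{\Tmin}{T_{\min}}
\newcommand{\Thit}{T_{\mathrm{hit}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{claim}{Claim}[section]

\title{Instance Optimal Sample--Memory Tradeoffs for\\ Sum and Moment Estimation Using Weighted Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, for each input, how many weighted samples an algorithm with $S$ bits of memory needs to estimate the sum of the weights, or any fixed higher moment, within a factor $1\pm\eps$. The answer is governed by a fractional knapsack problem built from the sampling distribution. One algorithm, which knows nothing about the input except the word size $b$, attains it up to a constant factor for every $S\geq C(\eps^{-2}+b)$. The lower bound holds for arbitrary $S$-bit algorithms, including those designed for the given input.
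\end{abstract}

\section{Introduction}

Consider a set $A$ of $n$ elements with positive weights $w(a)$ that add up to $W$. A \emph{proportional sample}, or weighted sample, is a pair $(a,w(a))$ drawn with probability $p_a=w(a)/W$. Independent proportional samples are our only access to $A$. In particular, $n$ is unknown.

\begin{defn}[Sum and moment estimation]
For a real $h\geq 1$, let $W_h=\sum_{a\in A}w(a)^h$. An $(\eps,\delta)$-estimator of $W_h$ outputs a number in $(1\pm\eps)W_h$ with probability at least $1-\delta$. Sum estimation is the case $h=1$.
\end{defn}

Beretta and T\v{e}tek \cite{BT24} proved that sum estimation takes $\Theta(\sqrt n/\eps)$ samples in the worst case when $n$ is given. Bhattacharya, Mondal and Pradhan \cite{BMP26} asked for the complexity of individual instances. They gave an upper bound of $O((\eps^{-2}+\ln(1/\norm{p}_2))/\norm{p}_2)$. They also gave a lower bound of $\Omega(1/(\eps\norm{p}_2))$ for instances made of a constant number of large blocks of equal weights.

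Both algorithms wait for elements to repeat, so they have to remember earlier samples, often about $\sqrt n$ of them or more. An algorithm with less memory must decide what to remember. It can favour large weights, replace labels by short hashes, or keep a sketch that names no element at all. The best choice depends on the input, which the algorithm does not know.

\begin{tcolorbox}[colback=black!5!white,colframe=cyan!50!black,title=Sum estimation with bounded memory]
How many samples does a given instance require when only $S$ bits can be stored? Can one $S$-bit algorithm match all other $S$-bit algorithms on all instances?
\end{tcolorbox}

We answer both questions up to constant factors. To count bits we need to fix a representation. In a \emph{$b$-bit instance}, $A$ is a nonempty subset of $\{0,\ldots,2^b-1\}$, and the weights are multiples of $2^{-b}$ in $(0,2^b]$. We assume $2^{-b}\leq\eps\leq 1/10$ throughout.

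\begin{defn}[Memory and cost]
An $S$-bit algorithm sees each sample once, and is in one of $2^S$ states between samples. It chooses when to stop, and its computation is unrestricted. Its \emph{cost} on an instance is the least integer $m\geq1$ such that it stops within $m$ samples with probability at least $9/10$.
\end{defn}

By Markov's inequality, lower bounds on the cost also apply to the expected number of samples. Our lower bounds allow the algorithm free access to a read-only random string and to the number of samples drawn so far. Our algorithms use neither.

The central quantity is the value of a fractional knapsack problem. With $\ln^+x=\max\{0,\ln x\}$, let
\begin{equation}\label{eq:phi}
\Phi_S(T)=\max\Big\{T\sum_{a}y_ap_a\ :\ 0\leq y_a\leq\min\{1,Tp_a\},\quad \sum_a y_a\ln^+\frac1{Tp_a}\leq S\Big\}.
\end{equation}
One may read $y_a$ as the probability that $a$ is seen among $T$ samples and remembered. Recording that $a$ was seen costs $\ln^+(1/Tp_a)$, and the objective counts how often remembered elements occur in $T$ further samples. Define
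\[
\Tsum=\inf\Big\{T\geq 1/\eps\ :\ \sum_a p_ae^{-Tp_a}\leq\eps^2\,\Phi_S(T)\Big\}.
\]

\begin{thm}[Upper bound for sum estimation]\label{thm:upper}
There is a constant $C$ such that, for every $S\geq C(\eps^{-2}+b)$, some $S$-bit algorithm that is given only $\eps,b,S$ is an $(\eps,1/10)$-estimator of $W$ with cost $O(\Tsum)$ on every $b$-bit instance.
\end{thm}

\begin{thm}[Lower bound for sum estimation]\label{thm:lower}
Let $S\geq b$. Every $S$-bit algorithm that is an $(\eps,1/3)$-estimator of $W$ on $2b$-bit instances has cost $\Omega(\Tsum)$ on every $b$-bit instance.
\end{thm}

The doubled word size only leaves room to add one element to the instance. When run with word size $2b$, the algorithm of Theorem~\ref{thm:upper} is itself covered by Theorem~\ref{thm:lower}. It is therefore instance optimal among algorithms with the same memory, and no logarithmic factor is lost in either resource.

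The same is true for moments. Let $v_a=w(a)^h/W_h$, and put
\[
\Tmin=\frac{1}{\eps^{1/h}\norm{p}_h},\qquad U(T)=\sum_a v_ae^{-Tp_a},\qquad V(T)=\sum_a\frac{v_a^2}{e^{Tp_a}-1},
\]
\begin{equation}\label{eq:tstar}
T_h^*=\inf\big\{T\geq\Tmin\ :\ V(T)\leq\eps^2\ \text{ and }\ U(T)^2\leq\eps^2\,\Phi_S(T)\big\}.
\end{equation}

\begin{thm}[Moment estimation]\label{thm:moment}
For every fixed real $h\geq1$, Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $W_h$ in place of $W$ and $T_h^*$ in place of $\Tsum$. The constants depend only on $h$.
\end{thm}

We will see that $T_1^*=\Theta(\Tsum)$, so it suffices to prove Theorem~\ref{thm:moment}. The next result makes the bounds more explicit. Write $p_B$ for the restriction of the vector $p$ to $B\subseteq A$, and let
\[
N_k(p)=\max\big\{\norm{p_B}_2\ :\ B\subseteq A,\ \norm{p_B}_1\leq k\norm{p_B}_2\big\}.
\]
This quantity increases from $\norm{p}_\infty$ at $k=1$ to $\norm{p}_2$ at $k=1/\norm{p}_2$.

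\begin{thm}[Explicit tradeoffs]\label{thm:explicit}
Let $S\geq100/\eps^2$.
\begin{enumerate}
\item[(a)] For constant $\eps$ and $k=S/\ln S$, we have $T_h^*=\Theta(1/\norm{p}_h+1/N_k(p))$. In particular, $\Tsum=\Theta(1/N_k(p))$.
\item[(b)] The largest value of $\Tsum$ over instances with $n\geq\eps^{-2}$ elements is
$\Theta\big(\frac{\sqrt n}{\eps}+\frac{n\ln(\eps^2S)}{\eps^2S}\big)$.
\end{enumerate}
\end{thm}

As an example, take $p_i\propto i^{-\gamma}$ for $1\leq i\leq n$, with $\gamma\in[0,1/2)$ fixed. All these instances have $\norm{p}_2=\Theta(n^{-1/2})$, so at constant accuracy they are equally hard with unlimited memory. For $k=S/\ln S\leq\sqrt n$, their complexity is $\Theta(n^{1-\gamma}/k^{1-2\gamma})$. Thus even the exponent at which memory trades against samples depends on the instance, and $\norm{p}_2$ does not determine it.

\section{Technical overview}

The sum estimator uses capture and recapture, as do those of \cite{BMP26,FS26}. It marks a set $D$ of sampled elements, records $w(D)$, and estimates $p(D)=w(D)/W$ from new samples. We need $D$ to be a nearly optimal solution of \eqref{eq:phi}, although $p$ is unknown. We show that it is enough to filter the samples through one random weight threshold and to hash the survivors into a sparse table. The hashes are so short that many of them may coincide. Each cell therefore keeps a random sign of the \emph{first} element to reach it. The signs make false matches cancel in expectation. The first-arrival rule controls the variance: a frequent element would add much noise if its cell were taken by another element, but it tends to arrive early.

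For moments we use a Horvitz--Thompson estimator over the distinct sampled elements. Its relative variance is about $V(T)$. It needs an estimate of $W$, and a relative error $\alpha$ in that estimate causes a relative bias of about $\alpha U(T)$. Capture and recapture achieves $\alpha\approx\Phi_S(T)^{-1/2}$, which explains \eqref{eq:tstar}. The algorithm finds suitable values of $T$ and $\alpha$ with a few counters.

For the lower bound we compare $A$ with a random subset of itself, in which each rarely sampled element is deleted with probability $\eta$. We track the divergence between the two distributions of the memory state. Its growth is controlled by the variances $y_a$ of the conditional probabilities, given the state, that $a$ has already been sampled. The key step is that, \emph{for any algorithm whatsoever, these variances are feasible for \eqref{eq:phi} with budget $O(S)$}. The divergence is then $O(\eta^2\Phi_S(T))$. The argument treats each element separately, so it needs no blocks of equal weights.

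\section{Related works}

The sampling model is due to Motwani, Panigrahy and Xu \cite{MPX07}. Worst-case bounds for sums and moments appear in \cite{BT24,BP25}. Fan and Shin \cite{FS26} recently gave estimators that do not need $n$, including one with $O(n^{1-1/h}/\eps^{2/h})$ expected samples for integer $h\geq2$ and an instance-sensitive analysis. Their lower bounds are worst-case bounds. They use capture and recapture with doubling, and a Horvitz--Thompson estimator \cite{HT52} over distinct elements, and we build on both ideas. Instance optimality has also been studied for sequential estimation \cite{NRTT24} and for estimating $\norm{p}_2$ \cite{Adar26}. None of these results restricts memory.

Worst-case tradeoffs between samples and memory, without weights, are known for collision probabilities \cite{CMVW16}, for telling a random function from a random permutation \cite{JT19,Dinur20}, and for uniformity testing \cite{DGKR19,CY24}. The closest precursor of our lower bound is the argument of Diakonikolas, Gouleakis, Kane and Rao \cite{DGKR19}. They bound the information gained from a sample by how well the memory predicts which elements were sampled earlier. They do this for perturbations of the uniform distribution, in a restricted range of parameters. We obtain a bound of this kind around an arbitrary distribution, and show that it is tight. Cancelling hash collisions by random signs goes back to \cite{AMS99,CCF04}. Reducing a sum over distinct elements to a count of distinct elements is also standard \cite{PT07}.

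\section{Preliminaries}

Hidden constants depend only on $h$. Entropy and divergence use natural logarithms.

A \emph{batch of rate $T$} consists of $\mathrm{Poisson}(T)$ fresh samples. Equivalently, each element $a$ arrives during $[0,T]$ according to an independent Poisson process of rate $p_a$. When $T$ is understood, we write $\lambda_a=Tp_a$ and $\lambda(B)=\sum_{a\in B}\lambda_a$. We call $a$ \emph{heavy} if $\lambda_a\geq1$, and \emph{light} otherwise. If $Y$ is the sum of a function $f:A\to[0,\beta]$ over the samples of a batch, then
\begin{equation}\label{eq:batch}
\EE[Y]=\sum_a\lambda_af(a),\qquad \var[Y]=\sum_a\lambda_af(a)^2\leq\beta\,\EE[Y].
\end{equation}

We sort $A$ by decreasing weight and break ties by label. A \emph{prefix} is an initial segment of this order. The following fact is the optimality of the greedy solution to a fractional knapsack problem.

\begin{fact}\label{fact:greedy}
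Let $f\geq0$ be nonincreasing along the order, and let $0\leq z_a\leq\lambda_a$. If $B$ is a prefix with $\lambda(B)\geq\sum_az_a$, or if $B=A$, then $\sum_{a\in B}\lambda_af(a)\geq\sum_{a\in A}z_af(a)$.
\end{fact}

\begin{thm}[Kane, Nelson and Woodruff \cite{KNW10}]\label{thm:knw}
The number of distinct items in a stream over a universe of size $N$ can be estimated within a factor $1\pm\eps$, with probability $0.99$, in one pass and $O(\eps^{-2}+\log N)$ bits.
\end{thm}

The next lemma is a weak form of the refined Pinsker inequality of \cite{OW05}.

\begin{lem}\label{lem:info}
Let $Y\in\{0,1\}$ have mean $\pi\in(0,1)$, and let $M$ take finitely many values. Then $\var[\EE[Y\mid M]]\cdot\ln(1/\pi)\leq\frac32I(Y;M)$.
\end{lem}
\begin{proof}
By Taylor's formula, the divergence of $\mathrm{Bernoulli}(x)$ from $\mathrm{Bernoulli}(\pi)$ is $(x-\pi)^2J$, where $J=\int_0^1\frac{1-s}{z_s(1-z_s)}\,ds$ and $z_s=\pi+s(x-\pi)$. From $z_s(1-z_s)\leq1/4$ we get $J\geq2$. From $z_s(1-z_s)\leq\pi+s$ we get $J\geq\ln(1/\pi)-1$. Hence $\ln(1/\pi)\leq\frac32J$. Now put $x=\EE[Y\mid M]$ and take expectations.
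\end{proof}

Let $\Thit=\inf\{T:\Phi_S(T)\geq1\}$.

\begin{lem}\label{lem:basic}
Let $c\geq1$.
\begin{enumerate}
\item[(a)] $\Phi_{cS}(T)\leq c\,\Phi_S(T)\leq\Phi_S(cT)$, $V(cT)\leq V(T)/c$, and $U(cT)\leq U(T)$.
\item[(b)] $\sum_{a\text{ heavy}}\lambda_a\leq\Phi_S(T)\leq T$.
\item[(c)] $\max\{\Tmin,\Thit\}\leq T_h^*\leq\eps^{-2}\max\{1/\norm{p}_h,\Thit\}\leq n/\eps^2$.
\item[(d)] $T_1^*/2\leq\Tsum\leq6T_1^*$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) If $y$ is feasible for budget $cS$, then $y/c$ is feasible for budget $S$. A feasible $y$ stays feasible when $T$ grows. The bound on $V$ follows from $e^{cx}-1\geq c(e^x-1)$.

(b) The indicator of the heavy elements is feasible, and always $y_a\leq1$.

(c) If $\Phi_S(T)<1$, then no element is heavy, so $U(T)^2\geq e^{-2}>\eps^2\Phi_S(T)$. This gives $T_h^*\geq\Thit$. Next, $v_a/p_a\leq1/\norm{p}_h$ gives $V(T)\leq\sum_av_a^2/\lambda_a\leq1/(T\norm{p}_h)$. With $U\leq1$ and (a), this proves the middle inequality. Both $1/\norm{p}_h$ and $\Thit$ are at most $1/\norm{p}_\infty\leq n$.

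(d) Let $h=1$. The inequalities $e^{-x}\leq x/(e^x-1)\leq e^{-x/2}$ give $U(T)\leq TV(T)\leq U(T/2)$. If $T>\Tsum$, then $U(T)^2\leq U(T)\leq\eps^2\Phi_S(T)\leq\eps^2T$, so $2T$ satisfies the conditions in \eqref{eq:tstar}. Now let $T>T_1^*$. If the heavy elements have total probability at least $1/2$, then $U(T)\leq\eps^2T\leq2\eps^2\Phi_S(T)$. Otherwise $U(T)\geq1/(2e)$, and $U(T)\leq6U(T)^2\leq6\eps^2\Phi_S(T)$. In both cases $\Tsum\leq6T$ by (a).
\end{proof}

By (a), the conditions in \eqref{eq:tstar} hold for all $T>T_h^*$. Also, dividing $S$ by $c$ multiplies $T_h^*$ by at most $c$, and dividing $\eps$ by $c$ multiplies it by at most $c^2$. For the upper bound it is thus enough to achieve error $O(\eps)$ with $O(S)$ bits.

\section{Algorithm for Sum Estimation}\label{sec:sum}

In this section and the next, $S\geq C(\eps^{-2}+b)$ for a sufficiently large constant $C$. Algorithm~\ref{alg:sum} has two procedures. A call to \textsc{Round}$(T,r)$ tries to recapture marked elements at least $r$ times in a batch of rate $T$, and returns $\bot$ if it does not succeed. The procedure \textsc{Search} doubles $T$ until a round succeeds. We let the target accuracy vary between rounds because the moment estimator needs this. The number $K$ is a large absolute constant.

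\begin{algorithm}[htbp]
\caption{Capture and recapture with $O(S)$ bits}\label{alg:sum}
\begin{algorithmic}[1]
\Procedure{Round}{$T,r$}\Comment{requires $1\leq r\leq S$}
\State $\Lambda\gets S/r$, \ $k\gets\lceil10^5S/\ln(e\Lambda)\rceil$, \ $R\gets$ least power of two with $R\geq12k^2S/r^2$
\State Choose a pairwise independent hash function $g$ from labels to $\{1,\ldots,R\}$
\State Independently, choose $4$-wise independent uniform signs $\sigma(a)\in\{-1,1\}$
\State Draw a batch of rate $T/k$, and keep the element $\tau$ that is first in the sorted order
\State Let $B$ be the prefix ending at $\tau$, or $B=A$ if the batch was empty
\State Set all cells $Q[1],\ldots,Q[R]$ to $0$, and set $Z\gets0$
\For{each sample $a\in B$ in a new batch of rate $T$}\Comment{capture}
\If{$Q[g(a)]=0$} $Q[g(a)]\gets\sigma(a)$, \ $Z\gets Z+w(a)$\Comment{$a$ is marked}\EndIf
\If{more than $200k$ cells are nonzero} \Return $\bot$\Comment{overflow}\EndIf
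\EndFor
\State $X\gets\sum\sigma(a)Q[g(a)]$, over the samples $a\in B$ in a new batch of rate $T$\Comment{recapture}
\State \Return $TZ/X$ if $X\geq r$, and $\bot$ otherwise
\EndProcedure
\Procedure{Search}{$t_0;\alpha_0,\alpha_1,\ldots$}
\For{$j=0,1,2,\ldots$}
\State $t_j\gets2^jt_0$, \ $\widehat W\gets$ \Call{Round}{$t_j,K/\alpha_j^2$}
\If{$\widehat W\neq\bot$} \Return $(\widehat W,j)$\EndIf
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

We first count the memory. Membership in $B$ is decided by comparison with $\tau$. We have $200\leq R/k=O(\Lambda^2)$, and there are at most $(2eR/(200k))^{200k}$ tables with at most $200k$ nonzero cells. The table therefore fits in $O(k\ln(e\Lambda))=O(S)$ bits. The seeds of $g$ and $\sigma$ take $O(b+\log R)=O(S)$ bits. The counters take $O(b)$ bits as long as rates and sample counts are $2^{O(b)}$.

\begin{lem}\label{lem:round}
For $1\leq r\leq S$ and $0<\alpha\leq1$, a call to \textsc{Round}$(T,r)$ has the following properties.
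\begin{enumerate}
\item[(a)] It returns a number outside $(1\pm\alpha)W$ with probability at most $8/(\alpha^2r)$.
\item[(b)] It returns a number with probability $O(\Phi_S(T)/r+1/S)$.
\item[(c)] If $\Phi_S(T)\geq400r$, it returns a number with probability at least $1/2$.
\end{enumerate}
\end{lem}
\begin{proof}
We define all random variables as if the round continued after an overflow. Let $D$ be the set of marked elements, and let $\mu=\lambda(D)=TZ/W$. A returned number equals $W\mu/X$.

\emph{The threshold.} Let $B^-$ be $B$ without its last element. If $\lambda(B^-)>xk$, then the first batch missed the shortest prefix whose $\lambda$-mass exceeds $xk$. This has probability at most $e^{-x}$. Hence $\EE[\lambda(B^-)]\leq k$ and $\EE[\lambda(B^-)^2]\leq2k^2$. It follows that $\EE|D|\leq k+1\leq2k$, so an overflow has probability at most $0.01$. The last element of $B$ has the least weight in $B$, and therefore
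\begin{equation}\label{eq:pairs}
\EE\Big[\sum_{a,a'\in B,\ a\neq a'}\lambda_a\lambda_{a'}\Big]\leq3\,\EE[\lambda(B^-)^2]\leq6k^2.
\end{equation}

\emph{False matches.} Let $\mathcal F$ consist of $B$, $g$ and the capture batch. It determines $D$ and is independent of $\sigma$. Let $F=\{a\in B\setminus D:g(a)\in g(D)\}$. For $a\in F$, let $d(a)$ be the marked element in cell $g(a)$. If $n_a$ is the number of occurrences of $a$ in the recapture batch, then
\[
X=\sum_{a\in D}n_a+\sum_{a\in F}\sigma(a)\sigma(d(a))\,n_a.
\]
Since $F$ and $D$ are disjoint, the products $\sigma(a)\sigma(d(a))$ have mean zero and are pairwise uncorrelated. Thus
\begin{equation}\label{eq:varX}
\EE[(X-\mu)^2\mid\mathcal F]=\mu+\nu,\qquad\text{where }\nu=\sum_{a\in F}(\lambda_a+\lambda_a^2).
\end{equation}
Fix $B$ and distinct $a,a'\in B$. For $a\in F$ and $d(a)=a'$ to hold, we need $g(a)=g(a')$, and $a'$ must arrive in the capture batch before any arrival of $a$. This has probability at most $\frac1R\min\{\lambda_{a'},\lambda_{a'}/\lambda_a\}$. The pair $(a,a')$ thus contributes at most $2\lambda_a\lambda_{a'}/R$ to $\EE[\nu\mid B]$. By \eqref{eq:pairs},
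\begin{equation}\label{eq:nu}
\EE[\nu]\leq12k^2/R\leq r^2/S\leq r.
\end{equation}

\emph{Proof of (a).} A wrong number requires $X\geq r$ and $|X-\mu|>\alpha X$. Considering the cases $X\geq\mu/2$ and $X<\mu/2$, we get $|X-\mu|\geq\frac\alpha2\max\{\mu,r\}$. By \eqref{eq:varX} and \eqref{eq:nu}, this has probability at most
\[
\EE\Big[\frac{4(\mu+\nu)}{\alpha^2\max\{\mu,r\}^2}\Big]\leq\frac8{\alpha^2r}.
\]

\emph{Proof of (b).} Let $\theta=10^{-9}\Lambda^{-2}$. Write $\mu=\mu'+\mu''$, where $\mu'$ comes from the elements with $\lambda_a\geq\theta$. Put $y_a=\Pr[a\in D]$ for these elements and $y_a=0$ for the others. Then $y$ is feasible for \eqref{eq:phi} with budget $2k\ln(1/\theta)=O(S)$. By Lemma~\ref{lem:basic}(a), $\EE[\mu']=O(\Phi_S(T))$.

Without an overflow, $\mu''\leq200k\theta\leq r^2/(4S)\leq r/4$. If also $\mu'\leq r/4$, then returning a number requires $X-\mu\geq r/2$. So a number is returned with probability at most
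\[
\frac{4\,\EE[\mu']}r+\frac4{r^2}\Big(\EE[\mu']+\frac{r^2}{4S}+\EE[\nu]\Big)=O\Big(\frac{\Phi_S(T)}r+\frac1S\Big).
\]

\emph{Proof of (c).} Scale down an optimal solution of \eqref{eq:phi} so that $\sum_ay_a\lambda_a=400r$. Put $z_a=y_a\max\{1,\lambda_a\}$. Then $z_a\leq\lambda_a$ and $\sum_az_a\min\{1,\lambda_a\}=400r$. We bound $\sum_az_a$ by using this identity where $\lambda_a\geq(e\Lambda)^{-1/2}$, and the budget constraint elsewhere:
\[
\sum_az_a\leq400r\sqrt{e\Lambda}+\frac{2S}{\ln(e\Lambda)}\leq\frac{802\,S}{\ln(e\Lambda)}\leq\frac k{100}.
\]
The middle step uses $r=S/\Lambda$ and $\ln x\leq2\sqrt x/e$. Let $B_0$ be the shortest prefix with $\lambda(B_0)\geq k/100$, or $A$ if there is none. Fact~\ref{fact:greedy} gives $\sum_{a\in B_0}\lambda_a\min\{1,\lambda_a\}\geq400r$. We have $B\supseteq B_0$ unless the first batch contains an element of $B_0$ other than its last one. That has probability at most $0.01$.

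Let $\mu_0$ be the sum of $\lambda_a$ over the distinct elements of $B_0$ in the capture batch. Then
\[
\EE[\mu_0]=\sum_{a\in B_0}\lambda_a(1-e^{-\lambda_a})\geq200r,\qquad
\var[\mu_0]=\sum_{a\in B_0}\lambda_a^2e^{-\lambda_a}(1-e^{-\lambda_a})\leq\EE[\mu_0].
\]
So $\Pr[\mu_0<100r]\leq0.02$. By \eqref{eq:nu}, $\Pr[\nu>20r]\leq0.05$. Suppose that neither event occurs and that $B\supseteq B_0$. Every captured element of $B_0$ lies in $D\cup F$, so $\mu\geq\mu_0-\nu\geq80r$ and $\nu\leq\mu/4$. Then \eqref{eq:varX} gives $\Pr[X<r\mid\mathcal F]\leq5/\mu\leq1/16$. Together with the overflow probability, these bounds add up to less than $1/2$.
\end{proof}

The search may run for many rounds. Part (b) lets us bound its error without losing a factor that grows with their number.

\begin{lem}\label{lem:search}
Let $t_0\geq1$ be an integer. Let $\alpha_0,\alpha_1,\ldots$ be fixed numbers with $\Omega(\eps)\leq\alpha_j\leq1/2$, and with $\alpha_j\leq3\alpha_{j'}$ whenever $j\leq j'$. Let $j^*$ be the first index with $\alpha_j^2\Phi_S(t_j)\geq3600K$. With probability at least $0.99$, \textsc{Search} returns a pair $(\widehat W,j)$ with $j<j^*+10$ and $\widehat W\in(1\pm\alpha_j)W$.
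\end{lem}
\begin{proof}
For large $C$, all calls have $K/\alpha_j^2\leq S$. Lemma~\ref{lem:basic}(b) gives $\Phi_S(t)\geq t/n$ for $t\geq n$, so $j^*=O(b)$. Let $x_j=\alpha_j^2\Phi_S(t_j)/K$. Then $x_{j'}\geq2^{j'-j}x_j/9$ for $j'\geq j$. Hence $x_j\geq400$ for $j\geq j^*$, and $x_j=O(2^{j-j^*})$ for $j<j^*$.

By Lemma~\ref{lem:round}(c), round $j^*+10$ is reached with probability at most $2^{-10}$. By part (b), the rounds with $j<j^*-\log_2K$ return a number with total probability $O(1/K+b/S)$. There are $O(\log K)$ other rounds before $j^*+10$. By part (a), each returns a wrong number with probability at most $8/K$. We choose $K$, and then $C$, so that the total is at most $0.01$.
\end{proof}

With $t_0=1$ and all $\alpha_j=\eps$, the search estimates $W$ using batches of total rate $O(\inf\{T:\Phi_S(T)\geq\eps^{-2}\})$. The two cases in the proof of Lemma~\ref{lem:basic}(d) show that this is $O(\Tsum+\eps^{-2})$. The case $h=1$ of the next section removes the additive term.

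\section{Algorithm for Moment Estimation}\label{sec:moment}

Algorithm~\ref{alg:moment} first finds $W$ and $\norm{p}_h$ up to constant factors. It then tracks $U$ and $V$ with counters, and estimates $W$ only as accurately as $U$ demands. Finally, it evaluates the Horvitz--Thompson sum with a sketch. All sums in the first two phases count samples with multiplicity.

\begin{algorithm}[htbp]
\caption{Moment estimation with $O(S)$ bits}\label{alg:moment}
\begin{algorithmic}[1]
\Statex \textbf{Phase 1: rough estimates}
\State Let $\wt W$ be the estimate returned by \textsc{Search}$(1;\frac12,\frac12,\ldots)$. Write $q_a=w(a)/(2\wt W)$.
\For{$t=1,2,4,\ldots$}
\State $Y_t\gets\sum(tq_a)^{h-1}$ over a new batch of rate $t$
\If{$Y_t\geq1$} $L\gets t$ and \textbf{break}\EndIf
\EndFor
\State Write $u_a=(Lq_a)^h$. Let $t_0=\lceil C_1L\eps^{-1/h}\rceil$ and $t_j=2^jt_0$, for a large constant $C_1$.
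\Statex \textbf{Phase 2: choosing the rate and the accuracy}
\State Whenever $\wt U_j$ or $\wt V_j$ is needed, compute it from a new batch of rate $t_j$ as
\Statex \qquad $\displaystyle\wt U_j=\sum\frac{u_ae^{-t_jq_a}}{t_jq_a},\qquad\wt V_j=\sum\frac{u_a^2}{t_jq_a(e^{t_jq_a}-1)}.$
\State $i\gets$ the first index with $\wt V_i\leq2\eps^2$
\State $(\widehat W,j)\gets$ \textsc{Search}$(t_0;\alpha_0,\alpha_1,\ldots)$, where $\alpha_\ell=\eps/(2\wt U_\ell+2\eps)$
\State $T\gets3\max\{t_i,t_j\}$
\Statex \textbf{Phase 3: the estimate}
\State Write $z_a=w(a)^h/(1-e^{-Tw(a)/\widehat W})$, and let $\Delta=\eps2^{-bh}$.
\For{each sample $a$ in a new batch of rate $T$}
\State Insert $(a,1),\ldots,(a,\lceil z_a/\Delta\rceil)$ into the sketch of Theorem~\ref{thm:knw}
\EndFor
\State \Return $\Delta$ times the output of the sketch
\end{algorithmic}
\end{algorithm}

The numbers $q_a,u_a,z_a$ are computed from the current sample and are not stored. The summands of $Y_t,\wt U_j,\wt V_j$ are rounded down to $O(b)$ binary places. For batches of $2^{O(b)}$ samples, this changes each sum by less than $\eps^2/4$, and the bounds below leave room for it. The algorithm aborts if it is about to exceed its $O(S)$ bits or to call \textsc{Round} with $r>S$.

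\begin{claim}\label{claim:moment}
With probability at least $9/10$, Algorithm~\ref{alg:moment} draws $O(T_h^*)$ samples, does not abort, and returns a number in $(1\pm O(\eps))W_h$.
\end{claim}
\begin{proof}
We analyse the run without the memory limit, and check at the end that the limit is respected. We exclude seven events, each of probability at most $0.01$.

\emph{Phase 1.} By Lemma~\ref{lem:search}, with probability $0.99$ the first search has total rate $O(\Thit)$ and returns $\wt W\in[W/2,3W/2]$. Then $q_a=\rho p_a$ for a single number $\rho\in[1/3,1]$. By \eqref{eq:batch},
\[
\EE[Y_t]=\rho^{h-1}(t\norm{p}_h)^h,\qquad\var[Y_t]\leq\frac{\EE[Y_t]^2}{t\norm{p}_h}.
\]
By Markov's inequality and a geometric sum, the loop stops at some $t\leq10^{-3}/\norm{p}_h$ with probability at most $0.002$. Once $t\geq10^3\cdot3^h/\norm{p}_h$, Chebyshev's inequality gives $Y_t\geq\EE[Y_t]/2\geq2$ with probability at least $0.996$. So $L=\Theta(1/\norm{p}_h)$ with probability $0.99$. In that case $u_a=\kappa v_a$ for a single number $\kappa=\Theta(1)$, and $t_0=O(\Tmin)$. By Lemma~\ref{lem:basic}(c), the total rate so far is $O(T_h^*)$.

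\emph{Phase 2.} We may imagine that the batches for all $\wt U_\ell$ and $\wt V_\ell$ are drawn in advance. The means of these sums are
\[
\bar U_\ell=\frac\kappa\rho U(\rho t_\ell),\qquad\bar V_\ell=\frac{\kappa^2}\rho V(\rho t_\ell).
\]
With $x=t_\ell q_a$, their summands are $(L/t_\ell)^hx^{h-1}e^{-x}$ and $(L/t_\ell)^{2h}x^{2h-1}/(e^x-1)$. These are $O(\eps2^{-\ell}/C_1)$ and $O(\eps^22^{-\ell}/C_1)$, respectively, with constants independent of $C_1$. By \eqref{eq:batch} and Chebyshev's inequality, each of the bounds
\[
|\wt U_\ell-\bar U_\ell|\leq(\bar U_\ell+\eps)/4,\qquad|\wt V_\ell-\bar V_\ell|\leq(\bar V_\ell+\eps^2)/4
\]
fails with probability $O(2^{-\ell}/C_1)$. We fix $C_1$ so that all of them hold with probability $0.99$. After rounding, every computed value then satisfies
\begin{equation}\label{eq:track}
\frac12\leq\frac{\wt U_\ell+\eps}{\bar U_\ell+\eps}\leq\frac32,\qquad
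\frac12\leq\frac{\wt V_\ell+\eps^2}{\bar V_\ell+\eps^2}\leq\frac32.
\end{equation}

The test $\wt V_\ell\leq2\eps^2$ passes as soon as $\bar V_\ell\leq\eps^2$. By Lemma~\ref{lem:basic}(a), this gives $t_i=O(T_h^*)$. Passing the test implies $\bar V_i\leq5\eps^2$, so $V(t_i)\leq V(\rho t_i)=O(\eps^2)$.

The sequence $\bar U_\ell$ is nonincreasing and is $O(1)$. By \eqref{eq:track}, the numbers $\alpha_\ell$ satisfy the hypotheses of Lemma~\ref{lem:search}. They are independent of the randomness used inside the rounds. If $t_\ell\geq6T_h^*$, then
\[
\alpha_\ell^{-2}=O\big(1+U(2T_h^*)^2/\eps^2\big)=O\big(\Phi_S(2T_h^*)\big),
\]
where we used \eqref{eq:tstar} and $\Phi_S(2T_h^*)\geq1$. For such $\ell$ we get $\alpha_\ell^2\Phi_S(t_\ell)=\Omega(t_\ell/T_h^*)$. So with probability $0.99$ the search returns $\widehat W\in(1\pm\alpha_j)W$ with $t_j=O(T_h^*)$. Also $\alpha_jU(t_j)=O(\eps)$ by \eqref{eq:track}. Writing $\alpha=\alpha_j$, we have shown that
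\begin{equation}\label{eq:phase2}
T=O(T_h^*),\qquad V(T)=O(\eps^2),\qquad\alpha\,U(T/3)=O(\eps).
\end{equation}

\emph{Phase 3.} Let $\zeta=W/\widehat W$. Then $\zeta\geq2/3$ and $|\zeta-1|\leq2\alpha$. Let $H$ be the sum of $z_a$ over the distinct elements of the last batch. For every $\lambda>0$,
\[
\Big|\frac{1-e^{-\lambda}}{1-e^{-\zeta\lambda}}-1\Big|\leq\frac{2\alpha\lambda e^{-2\lambda/3}}{1-e^{-2\lambda/3}}\leq3\alpha e^{-\lambda/3},
\qquad1-e^{-\zeta\lambda}\geq\frac23(1-e^{-\lambda}).
\]
The elements occur independently, with probabilities $1-e^{-\lambda_a}$. Therefore
\[
|\EE[H]-W_h|\leq3\alpha\,U(T/3)\,W_h,\qquad\var[H]\leq\tfrac94V(T)\,W_h^2.
\]
By \eqref{eq:phase2}, $H\in(1\pm O(\eps))W_h$ with probability $0.99$. Since $\Delta\leq\eps z_a$, the number of distinct inserted pairs lies between $H/\Delta$ and $(1+\eps)H/\Delta$. Since $p_a\geq2^{-3b}$, the pairs come from a universe of size $2^{O(b)}$. The sketch thus uses $O(\eps^{-2}+b)$ bits, and it is accurate with probability $0.99$.

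\emph{Samples and memory.} On the events above, the total rate of all batches is at most $C_2T_h^*$ for a constant $C_2$. The expected number of samples drawn while the total rate stays within this bound is at most $C_2T_h^*$. With probability $0.99$ that number is at most $100C_2T_h^*$, which is $2^{O(b)}$ by Lemma~\ref{lem:basic}(c). At any moment the algorithm then holds at most one table with its seeds, one sketch, and $O(1)$ numbers of $O(b+\log S)$ bits. This is $O(S)$ bits in all.
\end{proof}

By the remark after Lemma~\ref{lem:basic}, Claim~\ref{claim:moment} proves the upper bound in Theorem~\ref{thm:moment}, and hence Theorem~\ref{thm:upper}.

\section{Lower Bound for Sum and Moment Estimation}\label{sec:lower}

Fix a $b$-bit instance $A$ and $S\geq b$. Consider an $S$-bit $(\eps,1/3)$-estimator for $2b$-bit instances whose cost on $A$ is $m$. We will show that $T_h^*=O(m)$. By Lemma~\ref{lem:basic}(c), we may assume $m\leq2^{3b}$. We may also assume that the algorithm always draws at least one sample.

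Say that the algorithm \emph{accepts} if, within $m$ samples, it outputs a number in $(1\pm\eps)W_h$, where $W_h$ is the moment of $A$. On $A$ it accepts with probability at least $2/3-1/10=17/30$. On a $2b$-bit instance whose moment is at most $(1-2\eps)W_h$ or at least $(1+3\eps)W_h$, accepting is an error, and so has probability at most $1/3$.

\begin{claim}\label{claim:tmin}
$\Tmin\leq26m$.
\end{claim}
\begin{proof}
The number $x=(3\eps W_h)^{1/h}$ lies in $[2^{-2b},2^{2b}]$. We can therefore add one element with weight in $[x,2x]$ and obtain a $2b$-bit instance. Its moment is at least $(1+3\eps)W_h$. Each sample is the new element with probability at most $2x/W\leq6/\Tmin$, and otherwise is a sample from $A$. Hence $6m/\Tmin\geq17/30-1/3$.
\end{proof}

From now on, $T=2600hm$ and $\lambda_a=Tp_a$. Then $v_a=\eps(p_a\Tmin)^h\leq\eps(\lambda_a/(100h))^h$. Using $\lambda^he^{-\lambda/2}\leq(2h/e)^h$, we obtain
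\begin{equation}\label{eq:small}
v_ae^{-\lambda_a/2}\leq\frac\eps{100}\quad\text{for all }a,\qquad v_a\leq\frac{\eps\lambda_a}{100}\quad\text{for light }a.
\end{equation}

Once its random string is fixed, the algorithm is a deterministic automaton on inputs from $A$. We include the sample counter in the state, and add two absorbing states for acceptance and rejection. This gives at most $(m+1)2^S+2\leq e^{4S}$ states. We feed the automaton in continuous time, in two ways.
\begin{itemize}
\item In the \emph{original experiment}, each $a\in A$ arrives at rate $p_a$. Let $P_t$ be the law of the state at time $t$.
\item A \emph{deletion experiment} has parameters $\eta_a\in[0,1/2]$ and $c\geq1$. Each $a$ is deleted independently with probability $\eta_a$, and each surviving $a$ arrives at rate $cp_a$. Let $P'_t$ be the law of the state at time $t$, averaged over the deletions.
\end{itemize}
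Given the surviving set, the arrivals are independent proportional samples from it, whatever the value of $c$. If no element survives, the automaton never accepts.

\begin{claim}\label{claim:test}
Suppose that $\sum_a\eta_af_a=3\eps$ for some numbers $0\leq f_a\leq\min\{v_a,\eps/100\}$. Then $\KL(P'_T\,\|\,P_T)\geq1/50$ for some value of the random string.
\end{claim}
\begin{proof}
The sum of $f_a$ over deleted elements has mean $3\eps$ and variance at most $0.03\eps^2$. With probability at least $0.97$ it is at least $2\eps$, and then the surviving moment is at most $(1-2\eps)W_h$. So the deletion experiment accepts by time $T$ with probability less than $0.37$. In the original experiment, fewer than $m$ samples arrive by time $T$ with probability at most $0.01$. It therefore accepts with probability more than $0.55$. For some random string the gap exceeds $0.1$, and Pinsker's inequality gives the claim.
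\end{proof}

The following lemma is the only place where memory is used.

\begin{lem}\label{lem:memory}
Let $0<\eta\leq1/2$ and $c=1/(1-\eta)$. Put $\eta_a=\eta$ for light $a$, and $\eta_a=0$ for heavy $a$. Every deterministic automaton with at most $e^{4S}$ states satisfies
\[
\KL(P'_T\,\|\,P_T)\leq200\,\eta^2\,\Phi_S(T).
\]
\end{lem}
\begin{proof}
All expectations refer to the deletion experiment. Let $M_t$ be the state at time $t$. Let $Z_a=c$ if $a$ survives and $Z_a=0$ otherwise. Thus $\EE[Z_a]=1$ for light $a$, and $Z_a=c$ for heavy $a$.

\emph{Growth of the divergence.} Write $sa$ for the state reached from $s$ on input $a$, and put $z_a(s)=\EE[Z_a\mid M_t=s]$. Given the surviving set, $M_t$ is a finite Markov chain. Averaging its forward equation over that set gives, for every function $\psi$ on states,
\[
\sum_s\psi(s)\frac{d}{dt}P'_t(s)=\sum_{s,a}P'_t(s)\,p_a\,z_a(s)\big(\psi(sa)-\psi(s)\big).
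\]
The same equation holds for $P_t$ with $1$ in place of $z_a(s)$. For $t>0$, both laws are positive exactly on the reachable states, because with positive probability nothing is deleted. On these states let $\ell=P'_t/P_t$. Using $\psi=\ln\ell$ for $P'_t$ and $\psi=\ell$ for $P_t$, we get
\[
\frac d{dt}\KL(P'_t\,\|\,P_t)=\sum_{s,a}P'_t(s)\,p_a\Big(z_a(s)\ln\frac{\ell(sa)}{\ell(s)}-\frac{\ell(sa)}{\ell(s)}+1\Big).
\]
For $x,z>0$ we have $z\ln x-x+1\leq z\ln z-z+1\leq(z-1)^2$. The divergence tends to $0$ as $t\to0$, since the divergence between the full arrival histories does. Therefore
\begin{equation}\label{eq:growth}
\KL(P'_T\,\|\,P_T)\leq\int_0^T\sum_ap_a\,\EE\big[(\EE[Z_a\mid M_t]-1)^2\big]\,dt.
\end{equation}
Since $c-1\leq2\eta$, Lemma~\ref{lem:basic}(b) shows that the heavy elements contribute at most $4\eta^2\Phi_S(T)$.

\emph{What the state knows about a light element.} Fix $t\in(0,T]$ and a light element $a$. Let $Y_a$ indicate that $a$ has arrived by time $t$, and let $\pi_a=\EE[Y_a]$. By Jensen's inequality, $1-\pi_a=\EE[e^{-Z_ap_at}]\geq e^{-\lambda_a}$. Hence $\pi_a\leq\lambda_a$ and $1-\pi_a\geq1/e$.

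Different elements behave independently, and one arrival of $a$ proves that it survived. So the conditional mean of $Z_a$ given the full history depends only on $Y_a$. It equals $c$ when $Y_a=1$, and its expectation is $1$. It must then be $1+(c-1)(Y_a-\pi_a)/(1-\pi_a)$. The state is a function of the history, so
\begin{equation}\label{eq:posterior}
\EE\big[(\EE[Z_a\mid M_t]-1)^2\big]=\frac{(c-1)^2}{(1-\pi_a)^2}\,y_a\leq4e^2\eta^2y_a,\qquad\text{where }y_a=\var[\EE[Y_a\mid M_t]].
\end{equation}

\emph{The knapsack constraint.} Put $y_a=0$ for heavy $a$. For light $a$ we have $y_a\leq\var[Y_a]\leq\pi_a\leq\lambda_a$. The variables $Y_a$ are independent, so their mutual informations with $M_t$ add up to at most the entropy of $M_t$. Lemma~\ref{lem:info} gives
\[
\sum_ay_a\ln^+\frac1{\lambda_a}\leq\sum_{a\text{ light}}y_a\ln\frac1{\pi_a}\leq\frac32\sum_{a\text{ light}}I(Y_a;M_t)\leq6S.
\]
Thus $y$ is feasible for \eqref{eq:phi} with budget $6S$, and $\sum_ap_ay_a\leq6\Phi_S(T)/T$. This holds for every $t$. By \eqref{eq:growth} and \eqref{eq:posterior}, the divergence is at most $(4+24e^2)\eta^2\Phi_S(T)\leq200\eta^2\Phi_S(T)$.
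\end{proof}

We now derive the two remaining conditions in \eqref{eq:tstar}. Let
\[
G=\sum_a\frac{v_a^2e^{-\lambda_a}}{e^{\lambda_a}-1}.
\]

\begin{claim}\label{claim:V}
$V(2T)\leq G\leq450\eps^2$.
\end{claim}
\begin{proof}
The first inequality follows from $e^{2\lambda}-1\geq e^\lambda(e^\lambda-1)$. For the second, we may assume $G\geq\eps^2$. Take
\[
c=1,\qquad f_a=v_ae^{-\lambda_a/2},\qquad\eta_a=\frac{3\eps}G\cdot\frac{f_a}{e^{\lambda_a}-1}.
\]
By \eqref{eq:small}, both $f_a$ and $f_a/(e^{\lambda_a}-1)$ are at most $\eps/100$. So $\eta_a\leq0.03$, and Claim~\ref{claim:test} applies.

In the deletion experiment, the history of $a$ is a mixture. With weight $1-\eta_a$ it has its original law, and with weight $\eta_a$ it is empty. Its $\chi^2$-divergence from the original law is $\eta_a^2(e^{\lambda_a}-1)$. By independence, data processing and $\KL\leq\chi^2$,
\[
\frac1{50}\leq\sum_a\eta_a^2(e^{\lambda_a}-1)=\frac{9\eps^2}G.\qedhere
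\]
\end{proof}

\begin{claim}\label{claim:U}
$U(2T)\leq322\,\eps\sqrt{\Phi_S(T)}$.
\end{claim}
\begin{proof}
Let $\Gamma=\sum_{a\text{ light}}v_a$. Suppose that $\Gamma\geq6\eps$, and use the experiment of Lemma~\ref{lem:memory} with $\eta=3\eps/\Gamma$. By \eqref{eq:small}, Claim~\ref{claim:test} applies with $f_a=v_a$ for light $a$ and $f_a=0$ otherwise. We get $1/50\leq1800\eps^2\Phi_S(T)/\Gamma^2$, that is, $\Gamma\leq300\eps\sqrt{\Phi_S(T)}$. If instead $\Gamma<6\eps<1$, then some element is heavy. In that case $\Phi_S(T)\geq1$, and the same bound holds.

There are at most $\Phi_S(T)$ heavy elements. By the Cauchy--Schwarz inequality and Claim~\ref{claim:V}, their contribution to $U(2T)$ is at most $\sqrt{G\,\Phi_S(T)}\leq22\eps\sqrt{\Phi_S(T)}$. The light elements contribute at most $\Gamma$.
\end{proof}

By Claims~\ref{claim:tmin}, \ref{claim:V} and~\ref{claim:U}, together with Lemma~\ref{lem:basic}(a), all conditions in \eqref{eq:tstar} hold at $2\cdot10^5\,T$. Hence $T_h^*=O(m)$. This completes the proof of Theorem~\ref{thm:moment}, and with it Theorem~\ref{thm:lower}.

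\subsection{Explicit tradeoffs}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}(a)]
By Lemma~\ref{lem:basic}(c), it is enough to show that $\Thit=\Theta(1/N_k(p))$. Note that $12\leq k\leq S/2$.

Let $B$ attain $N_k(p)$, and take $T=1/\norm{p_B}_2$. Then $\sum_{a\in B}\lambda_a^2=1$ and $\lambda(B)\leq k$. Put $y_a=\lambda_a$ if $a\in B$ and $\lambda_a\geq1/(2k)$, and put $y_a=0$ otherwise. This solution has value at least $1/2$ and uses budget at most $k\ln(2k)\leq S$. So $\Thit\leq2/N_k(p)$.

Conversely, let $\Phi_S(T)\geq1$. If some element is heavy, the prefix of length one gives $N_k(p)\geq1/T$. Otherwise take a feasible $y$ of value exactly $1$. Splitting the elements at $\lambda_a=S^{-1/2}$ gives $\sum_ay_a\leq\sqrt S+2S/\ln S\leq3k$. Let $B$ be the longest prefix with $\lambda(B)\leq k/6$. Fact~\ref{fact:greedy} with $z=y\lambda(B)/(3k)$ gives $\sum_{a\in B}\lambda_a^2\geq\lambda(B)/(3k)$. Therefore $\lambda(B)^2\leq k^2\sum_{a\in B}\lambda_a^2$, and $B$ is allowed in the definition of $N_k(p)$. If $B=A$, then $\sum_{a\in B}\lambda_a^2\geq1$. If not, then $\lambda(B)\geq k/6-1\geq k/12$, so $\sum_{a\in B}\lambda_a^2\geq1/36$. In both cases $N_k(p)\geq1/(6T)$.
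\end{proof}

The proof also shows that restricting $N_k(p)$ to prefixes changes it by at most a constant factor. For $p_i\propto i^{-\gamma}$ with $0\leq\gamma<1/2$, the prefix of length $j$ has $\norm{p_B}_1=\Theta((j/n)^{1-\gamma})$ and $\norm{p_B}_2=\Theta(\norm{p_B}_1/\sqrt j)$. The best length is $\Theta(k^2)$ when $k\leq\sqrt n$. This gives the bound stated in the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}(b)]
Let $\Lambda=\eps^2S$ and $T=\max\{\sqrt n/\eps,\ n\ln\Lambda/\Lambda\}$, so that $1/\eps\leq T\leq n$. The elements with $p_a\geq1/(2n)$ have total probability at least $1/2$. Give them $y_a=\theta\min\{1,\lambda_a\}$, where $\theta=\min\{1,S/(T\ln(2n/T))\}$, and give the others $y_a=0$. This solution is feasible, and shows that
\[
\Phi_S(T)\geq\frac T{4n}\min\Big\{T,\frac S{\ln(2n/T)}\Big\}\geq\frac1{8\eps^2}.
\]
Hence $\Tsum\leq8T$ on every instance.

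For equal weights and $t<n$, we have $\Phi_S(t)=\frac tn\min\{t,S/\ln(n/t)\}$ and $\sum_ap_ae^{-tp_a}\geq1/e$. The condition defining $\Tsum$ then forces $t^2\geq n/(e\eps^2)$ and $\frac nt\ln\frac nt\leq e\Lambda$. Together these give $t=\Omega(T)$.
\end{proof}

\section{Conclusions}

The knapsack value $\Phi_S$ describes the effect of bounded memory on sum and moment estimation. It limits every $S$-bit algorithm on every instance, and one algorithm meets this limit for all $S\geq C(\eps^{-2}+b)$. For constant $\eps$, this covers every memory size from a constant number of words upward.

Some questions remain. The lower bound also holds for $b\leq S\ll\eps^{-2}$, but we do not show that it is tight there, or that an instance optimal algorithm exists in that range. Taking a median of $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$, and we do not claim that this dependence is optimal. Finally, we have counted only samples and memory. As written, the last phase of Algorithm~\ref{alg:moment} may take time exponential in $b$ for each sample.

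\begin{thebibliography}{99}

\bibitem{Adar26} T. Adar. Instance-optimal estimation of $L_2$-norm. arXiv:2602.21937, 2026.

\bibitem{AMS99} N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.}, 58(1):137--147, 1999.

\bibitem{BT24} L. Beretta and J. T\v{e}tek. Better sum estimation via weighted sampling. \emph{ACM Trans. Algorithms}, 2024. arXiv:2110.14948.

\bibitem{BMP26} A. Bhattacharya, S. Mondal and P. Pradhan. Almost instance optimal sum and moment estimation using weighted sampling. arXiv:2610.08134, 2026.

\bibitem{BP25} A. Bhattacharya and P. Pradhan. Improved sublinear-time moment estimation using weighted sampling. In \emph{CIAC}, 2025. arXiv:2502.15333.

\bibitem{CY24} C. L. Canonne and J. Q. Yang. Simpler distribution testing with little memory. In \emph{SOSA}, 2024. arXiv:2311.01145.

\bibitem{CCF04} M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. \emph{Theor. Comput. Sci.}, 312(1):3--15, 2004.

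\bibitem{CMVW16} M. Crouch, A. McGregor, G. Valiant and D. P. Woodruff. Stochastic streams: sample complexity vs. space complexity. In \emph{ESA}, 2016.

\bibitem{DGKR19} I. Diakonikolas, T. Gouleakis, D. M. Kane and S. Rao. Communication and memory efficient testing of discrete distributions. In \emph{COLT}, 2019. arXiv:1906.04709.

\bibitem{Dinur20} I. Dinur. On the streaming indistinguishability of a random permutation and a random function. In \emph{EUROCRYPT}, 2020.

\bibitem{FS26} C. Fan and W. Shin. The matching number characterizes the query complexity of edge counting and degree moment estimation. arXiv:2610.14604, 2026.

\bibitem{HT52} D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.}, 47(260):663--685, 1952.

\bibitem{JT19} J. Jaeger and S. Tessaro. Tight time-memory trade-offs for symmetric encryption. In \emph{EUROCRYPT}, 2019.

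\bibitem{KNW10} D. M. Kane, J. Nelson and D. P. Woodruff. An optimal algorithm for the distinct elements problem. In \emph{PODS}, 2010.

\bibitem{MPX07} R. Motwani, R. Panigrahy and Y. Xu. Estimating sum by weighted sampling. In \emph{ICALP}, 2007.

\bibitem{NRTT24} S. Narayanan, V. Rozho\v{n}, J. T\v{e}tek and M. Thorup. Instance-optimality in I/O-efficient sampling and sequential estimation. In \emph{FOCS}, 2024. arXiv:2410.14643.

\bibitem{OW05} E. Ordentlich and M. J. Weinberger. A distribution dependent refinement of Pinsker's inequality. \emph{IEEE Trans. Inf. Theory}, 51(5):1836--1840, 2005.

\bibitem{PT07} A. Pavan and S. Tirthapura. Range-efficient counting of distinct elements in a massive data stream. \emph{SIAM J. Comput.}, 37(2):359--379, 2007.

\end{thebibliography}

\end{document}
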